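# Onset and stability of wave trains in mean-field networks of leaky integrate-and-fire neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditions for periodic traveling waves (wave trains) in spiking networks have been obtained by replacing the neuron with a first-order low-pass filter. We ask when this replacement gives correct answers and whether the predicted waves are stable. Our model is the Fokker–Planck equation for a ring of leaky integrate-and-fire neurons with a constant delay, white noise of fixed intensity, and no refractory period.

We prove that the single-neuron spectrum is real if and only if the mean input is at most the midpoint of reset and threshold. In that case the transfer function is an infinite product of first-order filters, and the stability diagram has exactly the neural-field form, with an explicit critical curve. The rule that a single population cannot first lose stability to wave trains holds for all connectivity profiles and synaptic time scales if and only if the neuron's gain never exceeds its static value. The rule is thus true up to the midpoint. It fails at some higher, still subthreshold, inputs, even for boxcar connectivity.

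We also obtain the cubic amplitude equations in closed form. Suppose that net inhibition destabilizes a single nonzero wave number, while net excitation stays a fixed margin below its threshold. Then, at every working point, if the delay is short enough and at least as long as the synaptic time constant, the bifurcating wave trains are exponentially stable and the standing waves are unstable.

## 1 Introduction

Waves of activity travel across the cortex in many behavioral states [1]. Their theory rests largely on neural fields, in which a rate variable passes through a static nonlinearity and a linear filter [2]. Conclusions drawn from such models need not hold for spiking neurons. Roxin et al. [3], for example, predicted traveling waves from a rate model but found standing waves in the corresponding spiking network.

Senk et al. [4] connected the two descriptions for leaky integrate-and-fire (LIF) neurons. For a delayed neural field they showed that the extrema of the Fourier-transformed connectivity determine the onset of patterns, and that wave trains require both an excitatory and an inhibitory population. They transferred these results to LIF networks by fitting a low-pass filter to the neuron's transfer function, and supported the transfer numerically. Three questions remained.

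1. Is the principal branch of the characteristic equation also the most unstable one for the true LIF response? They note that this is unknown.
2. Does the exclusion of single populations hold for spiking neurons?
3. Do stable wave trains appear when the linear conditions, which are only necessary, are met?

Related work has not settled these questions. The LIF transfer function is classical [5, 6]. Formal amplitude equations exist for spatially uniform LIF networks [5] and for delayed neural fields, where the choice between traveling and standing waves depends on the gain function and the connectivity [7]. Waves in mean-field equations of spiking networks have been computed, and their stability assessed numerically [8, 9]. Cáceres et al. [10] give a rigorous stability criterion for one uniform population and conjecture that the impulse response has a fixed sign. Falorsi et al. [11] develop the spectral theory of the Fokker–Planck operator. They report, as a numerical observation, that complex eigenvalues appear when the mean input exceeds the midpoint of reset and threshold.

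Here we prove this midpoint law and use it to answer the first question affirmatively for inputs up to the midpoint. We answer the second question by an exact criterion and show that both cases occur. For the third we derive an explicit test, and prove that it yields stable wave trains at every working point when delay and synapses are fast and the instability is isolated. To our knowledge this is the first proof of stable wave trains for noisy LIF neurons. All results concern the mean-field equation with fixed noise intensity.

Section 2 states the results, Section 3 discusses their scope, and the Appendix contains the proofs.

## 2 Results

We (1) set up the model, (2) factorize its transfer function, (3) order the roots of the characteristic equation, (4) treat single populations, and (5) determine the stability of the nonlinear waves.

### 2.1 Model and characteristic equation

Time is measured in membrane time constants. For stationary input with mean $\mu$ and noise amplitude $\sigma$, let $v=\sqrt2(V-\mu)/\sigma$, and let $a<b$ be reset and threshold in this variable. We call $(a,b)$ the working point. The mean input is subthreshold if $b>0$. It is at most the midpoint of reset and threshold if $a+b\ge0$.

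Neurons lie on a ring $\mathbb T$ of length $L$. The voltage density $\rho(v,x,t)$ on $v\le b$, the rate $r(x,t)$ and the recurrent input $u(x,t)$ obey

$$
\begin{aligned}
\partial_t\rho&=\partial_v^2\rho+\partial_v[(v-u)\rho]+r\,\delta_a,\qquad \rho|_{v=b}=0,\qquad r=-\partial_v\rho|_{v=b},\\
\tau_s\partial_tu&=-u+\int_{\mathbb T}m(x-x')\,[r(x',t-d)-\nu]\,dx'.
\end{aligned}\tag{1}
$$

Here $d,\tau_s>0$, and $\nu$ is the rate of the stationary probability density $\rho_0$ at $u=0$. Subtracting $\nu$ expresses that the external drive fixes the working point.

The kernel $m$ is even and integrable. In [4], $m=w_Ep_E+w_Ip_I$ with probability densities $p_E,p_I$ and weights $w_E>0>w_I$. Both populations receive the same input, and we describe them by one density.

Define

$$
M(\lambda)=\int_0^\infty s^{\lambda-1}e^{-s^2/2}(e^{bs}-e^{as})\,ds,\qquad P(\lambda)=\frac{M(\lambda+1)}{M(\lambda)},\qquad H(\lambda)=\frac{\nu P(\lambda)}{1+\lambda}.
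$$

Then $\nu=1/M(0)$, and $H$ is the LIF transfer function. Modes $e^{ikx+\lambda t}$, with $k\in(2\pi/L)\mathbb Z$, satisfy

$$
c(k)\,T(\lambda)=1,\qquad c(k)=H(0)\,\widehat m(k),\qquad T(\lambda)=\frac{H(\lambda)}{H(0)}\,\frac{e^{-\lambda d}}{1+\tau_s\lambda}.\tag{2}
$$

We call $c$ the effective profile. We write $T=e^{-\Phi}$ with $\Phi(0)=0$, so that $\operatorname{Im}\Phi$ is the phase lag.

Let $c_-<0<c_+$ be the values of $c$ nearest to zero for which $cT(\lambda)=1$ has a root on the imaginary axis. Since $T(0)=1$, we have $c_+\le1$. For $c_-<c<c_+$ there are no roots with $\operatorname{Re}\lambda\ge0$ (Section 4.4).

Eq (2) is also the characteristic equation of the spiking model in [4], where a colored-noise correction shifts $a$ and $b$ by the same amount. Including this shift, the working point used there is $(a,b)\approx(-0.95,\,1.17)$, which satisfies $a+b\ge0$.

### 2.2 The neuron as a cascade of first-order filters

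The nonzero eigenvalues of the uncoupled Fokker–Planck operator are the zeros of the entire function $G(\lambda)=M(\lambda)/\Gamma(\lambda+1)$.

**Theorem 1.** *If $a+b<0$, infinitely many eigenvalues are non-real. If $a+b\ge0$, all are real. In that case the zeros $-\gamma_1\ge-\gamma_2\ge\cdots$ of $G$, counted with multiplicity, satisfy $\gamma_n>0$ and $\gamma_n\ge n-1$, and*

$$
H(\lambda)=H(0)\prod_{n\ge1}\frac{1+\lambda/(\gamma_n+1)}{1+\lambda/\gamma_n}.\tag{3}
$$

Each factor in Eq (3) has decreasing gain and is the Laplace transform of a probability measure. For $a+b\ge0$, therefore, $|H(i\omega)|$ decreases strictly with $|\omega|$ and the impulse response is nonnegative. This proves the sign conjecture of [10] at these working points.

### 2.3 Conditions for the onset of patterns

**Theorem 2.** *Let $a+b\ge0$ and $d,\tau_s>0$. There are thresholds $1=C_0<C_1<C_2<\cdots$ with the following property. For real $c\neq0$, the equation $cT(\lambda)=1$ has in the closed first quadrant one root $\lambda_j$ for each $j$ with $C_j\le|c|$, where $j$ is even if $c>0$ and odd if $c<0$, and no other roots.*

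*The root $\lambda_j$ is simple, has phase lag $j\pi$, and is real only for $j=0$. Its real part increases strictly with $|c|$ and decreases strictly with $j$. As $d$ increases from $0$ to $\infty$, the threshold $C_1$ decreases from $\infty$ to $1$ along the curve*

$$
C_1=\frac{H(0)\sqrt{1+\omega^2\tau_s^2}}{|H(i\omega)|},\qquad d=\frac{\pi-\arctan(\omega\tau_s)+\arg H(i\omega)}{\omega},\qquad\omega>0.\tag{4}
$$

Thus the principal branch, $j=0$ or $j=1$, is the most unstable one, and $c_+=1$, $c_-=-C_1$. At any distance beyond onset, the fastest-growing wave number maximizes or minimizes $c$. The resulting conditions are those of the neural field in [4], with Eq (4) as the exact critical curve.

| | homogeneous | spatial oscillations | temporal oscillations | wave trains |
|---|---|---|---|---|
| $c_{\max}$ | $<1$ | $=1$ | $<1$ | $<1$ |
| $c_{\min}$ | $>-C_1$ | $>-C_1$ | $=-C_1$ | $=-C_1$ |
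| critical $k$ | none | $\ne0$ | $0$ | $\ne0$ |

**Table 1.** Linear conditions for the onset of patterns in Eq (1) when $a+b\ge0$.

### 2.4 Application to a single population

Let $m=wp$ with an even probability density $p$, and increase $|w|$ from zero until a root of Eq (2) first reaches the imaginary axis. We speak of a *wave-train onset* if such a root has $k\ne0$ and $\lambda\ne0$.

**Theorem 3.**

*(i) At a given working point, a wave-train onset is impossible for all $p$, $d$, $\tau_s$ and both signs of $w$ if and only if $|H(i\omega)|\le H(0)$ for all real $\omega$. In particular, it is impossible when $a+b\ge0$.*

*(ii) Suppose that $H(1)>H(0)$ and that $\widehat p(k)<0$ for some $k$. Then an inhibitory population has a wave-train onset for all sufficiently small $d$ and $\tau_s$. For every $b$, the inequality $H(1)>H(0)$ holds when $a$ is sufficiently negative.*

Part (ii) covers boxcar profiles and subthreshold mean input. Its inequality holds, for example, in a neighborhood of $(a,b)=(-10,0)$. If reset and threshold are 15 mV apart, this corresponds to $\sigma\approx2$ mV and a mean input near threshold.

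### 2.5 Existence and stability of wave trains

The working point is now arbitrary. We multiply $m$ by a gain $g$ and assume the following at $g=1$.

**(W)** For some $k^*\ne0$ we have $c(\pm k^*)=c_-$, and $c_-<c(k)<c_+$ for all other $k$. The only roots of $c_-T(\lambda)=1$ on the imaginary axis are $\pm i\omega$ with $\omega>0$, and $\operatorname{Re}\Phi'(i\omega)>0$.

For $a+b\ge0$ the second sentence holds automatically (Section 4.3). Put

$$
Q(\lambda,\lambda')=P(\lambda)+P(\lambda')-P(\lambda+\lambda'+1),\qquad \ell(k,\lambda)=\frac{c(k)T(\lambda)}{1-c(k)T(\lambda)},
$$

and

$$
\begin{aligned}
K&=P(2i\omega)Q(i\omega,i\omega)+2P(0)Q(i\omega,-i\omega)\\
&\qquad-P(i\omega+1)\,[2P(i\omega)+P(-i\omega)-P(i\omega+2)],\\
\Pi_0&=Q(i\omega,-i\omega)\,Q(i\omega,0),\qquad \Pi_2=Q(i\omega,i\omega)\,Q(2i\omega,-i\omega),\\
\alpha&=\tfrac12K+\Pi_0\,\ell(0,0)+\tfrac12\Pi_2\,\ell(2k^*,2i\omega),\\
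\beta&=K+\Pi_0\,[\ell(0,0)+\ell(2k^*,0)]+\Pi_2\,\ell(0,2i\omega).
\end{aligned}\tag{5}
$$

Let $A=\alpha/\Phi'(i\omega)$ and $B=\beta/\Phi'(i\omega)$. Let $\lambda(g)$ be the root with $\lambda(1)=i\omega$. Stability refers to the state space of Section 4.5.

**Theorem 4.** *Under (W), Eq (1) has, for $g$ near $1$, an attracting four-dimensional local center manifold. To cubic order its normal form is*

$$
\dot z_1=z_1\big(\lambda(g)+A|z_1|^2+B|z_2|^2\big),\qquad \dot z_2=z_2\big(\lambda(g)+A|z_2|^2+B|z_1|^2\big).\tag{6}
$$

*If $\operatorname{Re}B<\operatorname{Re}A<0$, then for small $g-1>0$ Eq (1) has wave trains $\rho(v,\Omega t\pm k^*x)$ with amplitude of order $\sqrt{g-1}$ and $\Omega$ near $\omega$. They are exponentially orbitally stable, and the bifurcating standing waves are unstable. If $\operatorname{Re}A>0$, the wave trains bifurcate toward $g<1$ and are unstable.*

For short delays the signs do not depend on the neuron's working point or on the shape of the profile.

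**Theorem 5.** *For every working point and every $\varepsilon\in(0,1)$ there is $d_0>0$ with the following property. Let $0<\tau_s\le d\le d_0$. Let $c$ be any effective profile with $c(\pm k^*)=c_-$ for some $k^*\ne0$ and*

$$
c_-<c(k)\le(1-\varepsilon)\,c_+\qquad\text{for all other }k.
$$

*Then (W) holds and $\operatorname{Re}B<\operatorname{Re}A<0$. Stable wave trains therefore appear as $g$ crosses $1$.*

After scaling, the hypothesis covers every profile with $c\le0$ whose minimum lies at a single pair $\pm k^*\neq0$. An example is a pair of wrapped Gaussians with $w_E=-w_I$, excitation wider than inhibition, and generic widths.

Some restriction on the delay is needed. For fixed $a$, $d$, $\tau_s$ and $c(0)=c(2k^*)=0$, we show in Section 4.7 that $\operatorname{Re}A>0$ for large $b$.

## 3 Discussion

Theorems 1 and 2 explain the success of the parameter mapping in [4]. Up to the midpoint, the LIF response orders the unstable roots just as the Lambert W function does for a neural field. The form of the stability diagram is therefore independent of the quality of a low-pass fit, which affects only the position of the critical curve.

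Theorem 3 shows where the analogy breaks down. At a wave number with $\widehat p(k)<0$, an inhibitory population acts as an excitatory one. Fast excitation can destabilize the asynchronous firing of nearly regular neurons, as Abbott and van Vreeswijk found without spatial structure [12]. The midpoint is the sharp boundary for real spectrum, but we do not claim that it is also the boundary for the criterion in Theorem 3(i).

In a rate model with short delay, the cubic coefficients retain the derivatives of the gain function [7]. In the LIF model they are governed by the limit $P(\lambda)\sim\sqrt\lambda$, which is the same at all working points. This is why Theorem 5 needs no assumption on the static nonlinearity.

Our results have several limitations. As in [4], modulation of the input variance is omitted. We do not treat colored noise beyond the boundary shift in Eq (2), refractoriness, or finite networks. Stability is proved near onset on a fixed ring, so long-wave instabilities on an infinite line are not excluded. Finally, $d_0$ is not explicit, and at a given delay one has to evaluate Eq (5).

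## 4 Appendix

### 4.1 Properties of the transfer function

Let $\psi_\lambda(v)=\int_0^\infty s^{\lambda-1}e^{vs-s^2/2}ds$, continued analytically in $\lambda$. Then $\psi_\lambda'=\psi_{\lambda+1}$ and $M(\lambda)=\int_a^b\psi_{\lambda+1}\,dv$. The Hermite function $y_\lambda=\psi_\lambda/\Gamma(\lambda)$ is entire in $\lambda$ and grows at most polynomially as $v\to-\infty$. It satisfies

$$
y_\lambda''-vy_\lambda'=\lambda y_\lambda,\qquad y_\lambda'=\lambda y_{\lambda+1},\qquad y_\lambda(0)=\frac{\sqrt\pi\,2^{-\lambda/2}}{\Gamma(\frac{\lambda+1}2)}.\tag{7}
$$

Hence $\lambda G(\lambda)=y_\lambda(b)-y_\lambda(a)$ and $H(\lambda)=\nu\,G(\lambda+1)/G(\lambda)$.

Integration by parts gives

$$
e^{-v^2/2}\,y_\lambda'\,\overline{y_\lambda}=\int_{-\infty}^ve^{-s^2/2}\big(|y_\lambda'|^2+\lambda|y_\lambda|^2\big)\,ds.
$$

For $\lambda\notin(-\infty,0]$, therefore, $y_\lambda$ has no real zeros, and

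$$
\chi_\lambda(v):=y_\lambda'(v)/y_\lambda(v)=I_1+\lambda I_2\qquad\text{with }I_1,I_2>0\tag{8}
$$

depending on $v$ and $\lambda$. Put $f_\lambda=y_\lambda(a)/y_\lambda(b)=\exp(-\int_a^b\chi_\lambda\,dv)$. For $\operatorname{Re}\lambda\ge0$, $\lambda\ne0$, Eq (8) gives $|f_\lambda|<1$. Since also $G(0)>0$, the function $H$ has neither zeros nor poles in the closed right half-plane.

**Lemma 1.** *(a) As $|\lambda|\to\infty$ with $|\arg\lambda|\le3\pi/4$, we have $f_\lambda\to0$, $P(\lambda)\sim\sqrt\lambda$ and $\lambda H'/H\to-\frac12$. (b) For real $\omega$, $H(i\omega)\notin(-\infty,0]$.*

Part (a) is the familiar high-frequency law. Part (b) is a linear counterpart of the global stability under instantaneous inhibition proved in [13].

*Proof.* (a) Laplace's method gives $\chi_\lambda(v)\sim\sqrt\lambda$ for real $\lambda\to\infty$, uniformly on $[a,b]$. By Eq (8), the functions $z\mapsto\chi_{Rz}(v)/\sqrt R$, $R>0$, map the slit plane into itself, so they form a normal family. Vitali's theorem extends the asymptotics to every closed sector that avoids the negative axis. Thus $f_\lambda\to0$ and

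$$
P(\lambda)=\chi_\lambda(b)\,\frac{1-f_{\lambda+1}}{1-f_\lambda}\sim\sqrt\lambda.
$$

Cauchy's estimate gives the statement about $H'$.

(b) We have $H(0)>0$. Suppose $H(\lambda)=-\nu\kappa$ with $\kappa\ge0$ and $\lambda=i\omega$, $\omega>0$. Then $\varphi=\psi_{\lambda+1}+\kappa(1+\lambda)\psi_\lambda$ satisfies $\varphi(a)=\varphi(b)$. However,

$$
\frac{\varphi'\bar\varphi}{|\psi_\lambda|^2}=|\chi_\lambda|^2\chi_{\lambda+1}+\kappa(1+\lambda)|\chi_\lambda|^2+\kappa(1+\bar\lambda)\chi_{\lambda+1}\chi_\lambda+\kappa^2|1+\lambda|^2\chi_\lambda.
$$

By Eq (8), $\arg\chi_\lambda\in(0,\frac\pi2)$ and $\arg[(1+\bar\lambda)\chi_{\lambda+1}]\in(-\frac\pi2,0)$. Every term thus has nonnegative real part, and the first has positive real part. So $|\varphi|$ increases strictly, a contradiction. ∎

### 4.2 Proof of Theorem 1

The adjoint of the Fokker–Planck operator is $\mathcal L=\partial_v^2-v\partial_v$ in $L^2(e^{-v^2/2}dv)$, with the condition $y(a)=y(b)$. Its eigenvalues are therefore $0$ and the zeros of $G$. We first assume $a+b\ge0$, so that $|a|\le b$.

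**A flux inequality.** Let $e_n$ be the real orthonormal Dirichlet eigenfunctions of $-\mathcal L$ on $(a,b)$, with eigenvalues $E_n>0$. Put $J_n=e^{-v^2/2}e_n'$. We claim that

$$
|J_n(b)|\le|J_n(a)|.\tag{9}
$$

The function $Y=e^{-v^2/4}e_n$ solves $Y''+UY=0$ with $U=E_n+\frac12-\frac{v^2}4$. We use Durand's Nicholson-type integral [14],

$$
Z(v)=\int_0^\infty\mathcal E\,dt,\qquad \mathcal E=\frac{\exp\!\big[-(2E_n+1)t+\frac{v^2}2\tanh t\big]}{\sqrt{\sinh2t}}.
$$

Differentiation gives $(\partial_v^3+4U\partial_v+2U')\mathcal E=-2v\,\partial_t(\mathcal E\tanh t)$, so $Z'''+4UZ'+2U'Z=0$. Consequently the Ermakov–Lewis expression

$$
ZY'^2-Z'YY'+\big(\tfrac12Z''+UZ\big)Y^2
$$

has zero derivative. At the endpoints this gives $Z(a)Y'(a)^2=Z(b)Y'(b)^2$. Since $Z$ is positive, even and increasing in $|v|$, we get $|Y'(b)|\le|Y'(a)|$. At both endpoints $J_n=e^{-v^2/4}Y'$, and Eq (9) follows.

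**Reality of the zeros.** For $\lambda\ne-E_n$, let $F_\lambda$ solve $\mathcal LF=\lambda F$ with $F(a)=F(b)=1$. Because $E_n\langle1,e_n\rangle=J_n(a)-J_n(b)$,

$$
F_\lambda=1-\lambda\sum_n\frac{J_n(a)-J_n(b)}{E_n(\lambda+E_n)}\,e_n.
$$

The series converges in $H^2(a,b)$ and may be differentiated at $a$.

Let $S_\lambda$ be the solution with $S(a)=0$ and $S'(a)=1$. Then $y_\lambda-y_\lambda(a)F_\lambda$ is a multiple of $S_\lambda$. Evaluating it at $b$ gives

$$
G(\lambda)=e^{a^2/2}\,y_\lambda(a)\,S_\lambda(b)\,\Psi(\lambda),\qquad \Psi(\lambda)=e^{-a^2/2}\frac{\chi_\lambda(a)}\lambda+\sum_n\frac{\kappa_n}{\lambda+E_n},\tag{10}
$$

where $\kappa_n=J_n(a)[J_n(a)-J_n(b)]/E_n$. By Eq (9), $\kappa_n\ge0$. Together with Eq (8), this gives $\operatorname{Im}\Psi<0$ in the upper half-plane. The factors $y_\lambda(a)$ and $S_\lambda(b)$ have simple zeros, located at the real Dirichlet eigenvalues of $\mathcal L$ on $(-\infty,a)$ and $(a,b)$. All zeros of $G$ are therefore real, and they are negative by Section 4.1.

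**Counting the zeros.** The real meromorphic function $\Psi$ maps the upper half-plane into the lower one. Its zeros and poles are thus simple, and it decreases between poles. It is finite and positive at $0$, so a pole comes first as we move left from $0$. Hence $\Psi$ has no more zeros than poles in any interval $[-s,0]$.

By Eq (10), the number of zeros of $G$ in $[-s,0]$ is at most the total number of eigenvalues of the two Dirichlet problems there. The operator $-\mathcal L$ on the whole line has eigenvalues $0,1,2,\dots$, so by the min–max principle this total is at most $s+1$. Taking $s=\gamma_n$ gives $\gamma_n\ge n-1$.

**The product.** By Eq (7), $y_\lambda(0)$ and $y_\lambda'(0)$ have order one in $\lambda$. Solutions with fixed initial data have order at most $\frac12$. Thus $G$ has order at most one, and Hadamard's theorem gives

$$
G(\lambda)=G(0)\,e^{\kappa\lambda}\prod_n(1+\lambda/\gamma_n)e^{-\lambda/\gamma_n}
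$$

for a constant $\kappa$. The exponentials cancel in $H(\lambda)/H(0)=G(\lambda+1)G(0)/[G(\lambda)G(1)]$, which gives Eq (3). The product is infinite because $H(\lambda)\to0$ as $\lambda\to+\infty$.

**The case $a+b<0$.** Put $\sqrt\lambda=z+2\pi in/(b-a)$, with $z$ in a compact subset of $\operatorname{Re}z>0$, and let $n\to\infty$. Then $\operatorname{Im}\lambda\to\infty$, and the reflection formula and Stirling's formula give

$$
\chi_\lambda(0)=\sqrt2\,\Gamma(\tfrac{\lambda+1}2)/\Gamma(\tfrac\lambda2)\sim\sqrt\lambda.
$$

Since $\operatorname{Re}\sqrt\lambda$ is bounded, the standard asymptotics for the initial-value problem of $Y''=(\lambda+\frac{v^2}4-\frac12)Y$ yield

$$
y_\lambda(v)/y_\lambda(0)=e^{v^2/4}\big(e^{v\sqrt\lambda}+o(1)\big).
$$

Hence $1/f_\lambda\to\exp[(b-a)(z+\frac{a+b}4)]$ locally uniformly. The limit equals $1$ at $z=-(a+b)/4>0$. By Hurwitz's theorem, each large $n$ gives a non-real zero of $G$. ∎

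### 4.3 Proof of Theorem 2

By Eq (3),

$$
\Phi(\lambda)=\lambda d+\log(1+\tau_s\lambda)+\sum_n\int_{\gamma_n}^{\gamma_n+1}\Big(\frac1s-\frac1{s+\lambda}\Big)ds.
$$

Let $\lambda=\xi+i\omega$ with $\xi\ge0$ and $\omega>0$. Inspecting each term gives $\operatorname{Re}\Phi\ge\xi d$, $\operatorname{Im}\Phi\ge\omega d$ and $\operatorname{Im}\Phi'<0$. In particular, $\operatorname{Re}\Phi$ increases strictly with $\omega$.

With $\theta=\arg(1+\tau_s\lambda)\in(0,\frac\pi2)$, we have

$$
\operatorname{Im}\Phi-\omega\operatorname{Re}\Phi'=\theta-\sin\theta\cos\theta+\sum_n\int_{\gamma_n}^{\gamma_n+1}\frac{2\omega^3\,ds}{[(s+\xi)^2+\omega^2]^2}.
$$

The integrand decreases in $s$, and $\gamma_n\ge n-1$. The sum is therefore at most $\int_0^\infty2\omega^3(s^2+\omega^2)^{-2}ds=\frac\pi2$. Thus

$$
\omega\operatorname{Re}\Phi'>\operatorname{Im}\Phi-\pi.\tag{11}
$$

Since $\operatorname{Re}\Phi'=\partial_\omega\operatorname{Im}\Phi$, the phase lag crosses each level $j\pi$, $j\ge1$, exactly once. The crossing frequency $\omega_j(\xi)$ is smooth in $\xi$, and $\operatorname{Re}\Phi'>0$ there. Put $\omega_0=0$, where $\Phi'>0$ as well, and let $\phi_j(\xi)=\operatorname{Re}\Phi(\xi+i\omega_j(\xi))$.

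Then $\phi_0<\phi_1<\cdots$. Differentiating along the curve gives $\phi_j'=1/\operatorname{Re}(1/\Phi')>0$, and $\phi_j\to\infty$ as $\xi\to\infty$. The characteristic equation reads $\phi_j(\xi)=\log|c|$, with $j$ of the stated parity. This proves all statements about the roots, with $C_j=e^{\phi_j(0)}$.

Eq (4) is the case $j=1$, $\xi=0$. The bound $\gamma_n\ge n-1$ also gives $-\arg H(i\omega)\le\frac\pi2$, so each $\omega>0$ yields a positive $d$. Conversely, each $d>0$ yields exactly one $\omega$. This continuous bijection is decreasing, since $d\to\infty$ as $\omega\to0$. Finally, $C_1$ increases from $1$ to $\infty$ with $\omega$. ∎

### 4.4 Critical gains and proof of Theorem 3

At any working point, $T(\lambda)\to0$ at infinity in the closed right half-plane, and the phase lag on the imaginary axis tends to infinity. Hence $c_\pm$ exist. As $c$ moves away from $0$, roots can enter the right half-plane only through the imaginary axis, so there are none for $c_-<c<c_+$.

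**Lemma 2.** *As $d,\tau_s\to0$, we have $c_-\to-\infty$. The imaginary roots at $c=c_-$ then form a single pair $\pm i\omega$ with $\omega\to\infty$, and*

$$
\omega d+\arctan(\omega\tau_s)\to\frac{3\pi}4,\qquad \omega\Phi'(i\omega)=\omega d+\frac{\omega\tau_s}{1+i\omega\tau_s}-\frac i2+o(1).
$$

*Proof.* By Lemma 1, $\arg H(i\omega)$ lies in $(-\pi,\pi)$ and tends to $-\frac\pi4$. Its modulus is thus at most $\pi-\epsilon_0$ for some $\epsilon_0>0$. So $T(i\omega)<0$ with $\omega>0$ forces $\omega\ge\epsilon_0/(d+\tau_s)$. In this range $|T(i\omega)|$ is small and strictly decreasing, by Lemma 1(a). Therefore $c_-$ is attained only at the first frequency with phase lag $\pi$. Both formulas now follow from Lemma 1(a). ∎

*Proof of Theorem 3.* (i) Suppose $|H(i\omega)|\le H(0)$ for all $\omega$. Then $|T(i\omega)|<1$ for $\omega\ne0$, so $c_+=1<|c_-|$. A wave-train onset would require $c(k)=c_-$ for some $k\ne0$. As in [4], $|\widehat p(k)|<1$ then gives $|c(0)|>|c_-|$. The uniform mode would thus have left $(c_-,c_+)$ earlier, a contradiction.

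Conversely, suppose $|H(i\omega)|>H(0)$ for some $\omega$. For small $\tau_s$, the maximum of $|T(i\omega)|$ over $\omega>0$ exceeds $1$. Increasing $\tau_s$ multiplies $|T|$ by a strictly decreasing function of $\omega$, so every new maximizer is at most every old one. The maximizer $\omega_*$ is therefore unique for all but countably many $\tau_s$.

Fix such a $\tau_s$ and choose $d$ with $T(i\omega_*)>0$. Then $c_+<\min(1,|c_-|)$. Take $p$ so concentrated near $L/2$ that $-\widehat p(2\pi/L)>c_+/|c_-|$. An inhibitory population then reaches $c_+$ at a nonzero wave number before it reaches $c_-$. The corresponding root is nonzero because $c_+<1$.

(ii) For small $d$ and $\tau_s$ we have $T(1)>1$. The gain $c=1/T(1)<1$ has the root $\lambda=1$, so $c_+<1$. By Lemma 2 we may also assume $|c_-|>1/|\min\widehat p|$. Then $c_{\max}$, which is attained at some $k\ne0$, passes through both $c_+$ and $1/T(1)$ while $c_{\min}>c_-$. The onset is therefore a wave-train onset. Moreover, growing modes appear before any uniform or static mode becomes marginal.

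Finally,

$$
\frac{H(1)}{H(0)}=\frac{M(0)M(2)}{2M(1)^2}.
$$

As $a\to-\infty$, $M(0)\to\infty$, while $M(1)$ and $M(2)$ have finite positive limits. ∎

For $(a,b)=(-10,0)$ we use $\psi_1(0)=\sqrt{\pi/2}$, the identity $\psi_2=1+v\psi_1$, and Birnbaum's bound $\psi_1(-s)>\frac12(\sqrt{s^2+4}-s)$ for $s\geq 0$ [15]. They give $M(0)>2.8$, $M(1)<1.155$ and $M(2)>0.99$. Hence $H(1)/H(0)>1.03$.

### 4.5 Reduction to a center manifold

**The Fokker–Planck operator.** Let $\mathcal H=L^2((-\infty,b),e^{v^2/2}dv)$ and $N\rho=-\rho'(b)$. The operator $\mathcal A_0\rho=\rho''+(v\rho)'$ with $\rho(b)=0$ is self-adjoint and negative, with compact resolvent $R_0(\lambda)$. The spectral theorem and the local trace inequality $|\varphi(v_0)|^2\lesssim\|\varphi\|_{L^2}\|\varphi\|_{H^1}$ give

$$
\|R_0\|\lesssim|\lambda|^{-1},\quad \|R_0\delta_a\|\lesssim|\lambda|^{-3/4},\quad \|\partial_vR_0\|\lesssim|\lambda|^{-1/2},\quad \|NR_0\|+\|\partial_vR_0\delta_a\|\lesssim|\lambda|^{-1/4}
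$$

for $|\lambda|\ge1$ and $|\arg\lambda|\le3\pi/4$.

Testing with $y_\lambda$ shows that $NR_0\varphi=\int y_\lambda\varphi\,dv/y_\lambda(b)$. The operator with reset, $\mathcal A=\mathcal A_0+\delta_aN$, therefore has the compact resolvent

$$
R=R_0+(1-f_\lambda)^{-1}(R_0\delta_a)\,NR_0.
$$

By Lemma 1(a), for large $|\lambda|$ the operators $R$, $\partial_vR$ and $NR$ satisfy the same bounds as their counterparts with $R_0$. Thus $\mathcal A$ generates an analytic semigroup, which preserves mass.

On the zero-mass subspace $\mathcal H_0$ this semigroup decays exponentially. Indeed, $|f_\lambda|<1$ for $\operatorname{Re}\lambda\ge0$, $\lambda\ne0$, and the kernel of $\mathcal A$ is spanned by $\rho_0$.

Let $\mathcal Z\subset\mathcal H_0$ be the domain of $(-\mathcal A)^{7/8}$. The resolvent bounds and the integral formula for fractional powers [16] show that $N:\mathcal Z\to\mathbb R$ and $\partial_v:\mathcal Z\to\mathcal H_0$ are bounded.

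Testing $\mathcal A\rho_0=0$ with $y_{\lambda+1}$ gives $\int y_{\lambda+1}\rho_0\,dv=\nu G(\lambda+1)$. Hence $-NR(\lambda)\rho_0'=H(\lambda)$, which confirms that $H$ is the linear response.

**The semiflow.** With $q=\rho-\rho_0$ and $u=g\tilde u$, Eq (1) becomes

$$
\partial_tq=\mathcal Aq-g\tilde u\,\partial_v(\rho_0+q),\qquad \tau_s\partial_t\tilde u=-\tilde u+m*Nq(t-d).
$$

The state consists of $q$, $\tilde u$ and the past of $r-\nu$. It lies in the Hilbert space

$$
\mathcal X=H^1\big(\mathbb T;\ \mathcal Z\times\mathbb R\times L^2(-d,0)\big).
$$

The linearized semigroup is an orthogonal sum over $k$. Each summand is compact for $t>d$. Its eigenvalues with $\operatorname{Re}\lambda\ge0$ are the roots of Eq (2), and simple roots give simple eigenvalues. Since $\widehat m(k)\to0$, the summands converge in norm, as $|k|\to\infty$, to the exponentially stable uncoupled semigroup. Under (W), there is thus a four-dimensional center subspace with an exponentially stable complement.

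Adjoin $\dot g=0$. The nonlinear terms are polynomial maps from $\mathcal X\times\mathbb R$ to $H^1(\mathbb T;\mathcal H_0)$. Cut them off outside a small ball around the steady state at $g=1$, using a smooth function of the norm. Since $\|e^{t\mathcal A}\|_{\mathcal H_0\to\mathcal Z}\lesssim t^{-7/8}$ is integrable at $0$, the contraction principle gives a global continuous semiflow. Its time-$t$ maps are smooth with bounded derivatives. For bounded $t$, they differ from the linear maps by remainders with arbitrarily small Lipschitz constant.

We apply the center-manifold theorem [17, 18]. It states that such a semiflow has a unique global center manifold, a graph over the center subspace that attracts every orbit exponentially with asymptotic phase. The graph has any prescribed finite smoothness if the ball is small enough. By uniqueness it is invariant under translations and reflections of the ring. The center projection acts on $q$ through $NR(\pm i\omega)$, which is bounded on $\mathcal H_0$. The center coordinates therefore obey a smooth $O(2)$-equivariant differential equation.

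**The bifurcation.** The roots cross transversally, because $\lambda'(1)=1/\Phi'(i\omega)$. The $O(2)$ Hopf theorem [19, Chapters XVI–XVII] gives the normal form (6), with coefficients $A$ and $B$ still to be identified. It also gives branches of traveling waves, $|z_1|=\epsilon$ and $z_2=0$, and of standing waves, $|z_1|=|z_2|=\epsilon$ to leading order. These are smooth in $\epsilon$, with $g-1=O(\epsilon^2)$ and, respectively,

$$
i\Omega=\lambda(g)+A\epsilon^2+O(\epsilon^3),\qquad i\Omega=\lambda(g)+(A+B)\epsilon^2+O(\epsilon^3).\tag{12}
$$

The nontrivial Floquet exponents of the traveling waves have leading real parts $2\epsilon^2\operatorname{Re}A$ and $\epsilon^2\operatorname{Re}(B-A)$. The standing waves have an exponent $2\epsilon^2\operatorname{Re}(A-B)$ to leading order. Since the manifold attracts with asymptotic phase, the stability statements of Theorem 4 follow.

### 4.6 Derivation of the cubic coefficients

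Consider a solution with temporal frequency $\Omega$, and let $h$ be the periodic solution of $\partial_th=-h+u$. Put $\Lambda=ij\Omega$ with $j\in\mathbb Z$.

For $j\ne0$, the function $\varphi=e^{-\Lambda t}\psi_\Lambda(v-h)$ solves the backward equation $\partial_t\varphi+\partial_v^2\varphi-(v-u)\partial_v\varphi=0$. For $j=0$, take $\varphi=\int_0^{v-h}\psi_1$. The left side then equals $1$, because $\psi_1'-v\psi_1=1$. Testing Eq (1) with $\varphi$ and averaging over a period gives the exact identity

$$
\Big\langle r\,e^{-\Lambda t}\int_a^b\psi_{\Lambda+1}(v-h)\,dv\Big\rangle=\delta_{j0}.\tag{13}
$$

The inner integral equals $\sum_{l\ge0}M(\Lambda+l)(-h)^l/l!$.

Write $r=\nu(1+\varrho)$, and let functions of $D=\partial_t$ act as Fourier multipliers. On the branches of Section 4.5, Eq (13) and the synaptic equation give, for each Fourier coefficient,

$$
\begin{aligned}
P(D)^{-1}\varrho&=(1+\varrho)h-\tfrac12P(D+1)\big[(1+\varrho)h^2\big]+\tfrac16P(D+1)P(D+2)\big[h^3\big]+O(\epsilon^4),\\
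h&=g\,c(k)\,T(D)\,P(D)^{-1}\varrho.
\end{aligned}
$$

Iterating the first line yields

$$
P(D)^{-1}\varrho=h+\tfrac12\mathcal Q[h,h]+\tfrac16\mathcal C[h,h,h]+O(\epsilon^4).
$$

The symbol of $\mathcal Q$ is $Q$. With $\Lambda=\Lambda_1+\Lambda_2+\Lambda_3$, the symbol of $\mathcal C$ is

$$
\sum_{i<j}P(\Lambda_i+\Lambda_j)Q(\Lambda_i,\Lambda_j)-P(\Lambda+1)\Big[\sum_iP(\Lambda_i)-P(\Lambda+2)\Big].
$$

At $(i\omega,i\omega,-i\omega)$ it equals $K$.

Normalize $z_1,z_2$ as the coefficients of $e^{i(\Omega t\pm k^*x)}$ in $h$. By (W), the modes generated at second order are nonresonant. Their coefficients in $h$ are:

| mode | coefficient |
|---|---|
| $1$ | $\ell(0,0)\,Q(i\omega,-i\omega)\,(z_1\bar z_1+z_2\bar z_2)$ |
| $e^{2ik^*x}$ | $\ell(2k^*,0)\,Q(i\omega,-i\omega)\,z_1\bar z_2$ |
| $e^{2i\Omega t}$ | $\ell(0,2i\omega)\,Q(i\omega,i\omega)\,z_1z_2$ |
| $e^{2i(\Omega t+k^*x)}$ | $\frac12\ell(2k^*,2i\omega)\,Q(i\omega,i\omega)\,z_1^2$ |

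The remaining modes follow by reflection and conjugation. Collecting the terms proportional to $e^{i(\Omega t+k^*x)}$ and dividing by $z_1$ gives

$$
1=g\,c_-T(i\Omega)\big[1+\alpha|z_1|^2+\beta|z_2|^2+O(\epsilon^3)\big],
$$

with $\alpha$ and $\beta$ as in Eq (5). Since $g\,c_-T(\lambda(g))=1$, taking logarithms gives

$$
\Phi'(i\omega)\,[i\Omega-\lambda(g)]=\alpha|z_1|^2+\beta|z_2|^2+O(\epsilon^3).
$$

Comparison with Eq (12) on the two branches identifies $A$ and $B$. This completes the proof of Theorem 4. ∎

### 4.7 Proof of Theorem 5

It suffices to show that every admissible sequence of parameters and profiles with $d\to0$ has a subsequence along which the conclusion eventually holds. By Lemma 2 we may assume

$$
\omega d\to\vartheta,\qquad \omega\tau_s\to\zeta,\qquad c(0)/c_-\to\eta_0,\qquad c(2k^*)/c_-\to\eta_2,
$$

with $\eta_0,\eta_2\in[0,1]$. Here $\vartheta+\arctan\zeta=3\pi/4$ and $0\le\zeta\le\vartheta$, which forces $\zeta<\sqrt2$.

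**The linear factor.** Lemma 2 gives

$$
\omega\Phi'(i\omega)\to\Big(\frac{3\pi}4-\arctan\zeta+\frac\zeta{1+\zeta^2}\Big)-i\Big(\frac12+\frac{\zeta^2}{1+\zeta^2}\Big).
$$

The first bracket decreases in $\zeta$ and exceeds $1.87$. The second is at most $7/6$. Thus (W) holds, and $\arg(1/\Phi'(i\omega))$ converges to some $\delta\in(0^\circ,32^\circ)$.

**The neuronal terms.** Inserting $P(\lambda)\sim\sqrt\lambda$ in Eq (5), with $P(0)$ and $P(1)$ fixed, gives $\Pi_0/\omega\to0$ and

$$
\frac K\omega\to K_\infty=-1-(3-2\sqrt2)\,i,\qquad \frac{\Pi_2}\omega\to\Pi_\infty=(2-\sqrt2)\big[1+(\sqrt2-1)\,i\big].
$$

Since $-1<\ell(k,0)<1/\varepsilon$, the terms containing $\Pi_0$ vanish in the limit. Moreover, $|\Pi_\infty|<0.635$, $\arg\Pi_\infty=22.5^\circ$, and

$$
\operatorname{Re}(e^{i\delta}K_\infty)=-\cos\delta+(3-2\sqrt2)\sin\delta<-0.75.
$$

**The second harmonic.** We have

$$
\frac{T(2i\omega)}{T(i\omega)}\to W=\frac{e^{-i\vartheta}(1+i\zeta)}{\sqrt2\,(1+2i\zeta)},\qquad |W|^2\le\frac12,\qquad \operatorname{Re}\frac1W=-\frac{1+3\zeta^2-2\zeta^3}{(1+\zeta^2)^{3/2}}<0.
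$$

Since $c_-T(i\omega)=1$, the factors $\ell(0,2i\omega)$ and $\ell(2k^*,2i\omega)$ converge to $\ell_j=\eta_jW/(1-\eta_jW)$ with $j=0$ and $j=2$. From $\operatorname{Re}W<0$ we get $|\ell_j+\frac12|\le\frac12$ and $|\ell_j|\le1/\sqrt3$. Therefore

$$
-0.37<-\frac{0.635}{\sqrt3}\le\operatorname{Re}\big(e^{i\delta}\Pi_\infty\ell_j\big)\le0.635\,\frac{1-\cos54.5^\circ}2<0.14.
$$

**The signs.** Combining these bounds,

$$
\begin{aligned}
\operatorname{Re}\big(2e^{i\delta}\alpha/\omega\big)&\to\operatorname{Re}\,e^{i\delta}\big[K_\infty+\Pi_\infty\ell_2\big]<-0.75+0.14<0,\\
\operatorname{Re}\big(2e^{i\delta}(\beta-\alpha)/\omega\big)&\to\operatorname{Re}\,e^{i\delta}\big[K_\infty+\Pi_\infty(2\ell_0-\ell_2)\big]<-0.75+0.28+0.37<0.
\end{aligned}
$$

Hence $\operatorname{Re}A<0$ and $\operatorname{Re}(B-A)<0$ eventually. ∎

**The example after Theorem 5.** Fix $a$, $d$, $\tau_s$, and let $b\to\infty$. Laplace's method gives $M(\lambda)\sim\sqrt{2\pi}\,b^{\lambda-1}e^{b^2/2}$, so $P/b\to1$ locally uniformly in $\operatorname{Re}\lambda>-1$. By Eq (4), $\omega<\pi/d$. With $c(0)=c(2k^*)=0$ we obtain $\alpha/b^2\to\frac12$ and

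$$
\Phi'(i\omega)=d+\frac{\tau_s}{1+i\omega\tau_s}+\frac1{1+i\omega}+o(1).
$$

Thus $\operatorname{Re}A>0$ for large $b$.
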